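\documentclass[12pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\conv}{conv}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\dg}{^{\circ}}

\title{When to Walk Straight out of a Forest:\\ Mean Escape Time for Triangles and Regular Polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the mean-time version of Bellman's lost-in-a-forest problem, in which the starting point and the heading are independent and uniformly distributed. We prove that the straight path minimizes the expected escape time from a regular $n$-gon if and only if $n\ge4$. This proves a conjecture of Treeby and Wang for $n\ge 4$ and disproves it for $n=3$. For $n\ge4$, the straight path even maximizes the probability of escape before every deadline. The same holds for every planar convex body of constant width, and for every planar convex body whose boundary lies in an annulus with ratio of radii at most $1.06$ and encloses its hole. For every triangle, on the other hand, a path with one corner has smaller expected escape time than the straight path. Finally, for an arbitrary triangle, we characterize the deadlines at which the straight path maximizes the escape probability. For the unit equilateral triangle, they are $s\le 3\sqrt3/(2\pi)$ and $s\ge1$.
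\end{abstract}

\noindent\textbf{Classification}

Metric Geometry (math.MG); Optimization and Control (math.OC)

52A40 (Inequalities and Extremum Problems)

52A22 (Random Convex Sets and Integral Geometry)

60D05 (Geometric Probability)

\tableofcontents

\section{Introduction}

Bellman's lost-in-a-forest problem concerns a hiker who knows the shape of a forest, but not her position or heading \cite{Bellman}. Bellman proposed two meanings for the best path: least escape time in the worst case, and least expected escape time. A third meaning is the largest probability of escape before a given deadline \cite[p.~40]{CFG}. Finch and Wetzel \cite{FW} survey the subject.

Regarding the worst case, Gerriets and Poole \cite{GP} showed that a $60\dg$ rhombus covers every arc as long as its long diagonal. Hence the straight path is optimal for the ``fat'' forests, which contain such a rhombus on a diameter. These include the regular $n$-gons with $n\ge4$ \cite{FW}. For the equilateral triangle, the optimum is Besicovitch's zigzag \cite{Bes,CM}. Further isosceles triangles were solved by Movshovich \cite{Mov} and by Temerev and Doria \cite{TD}. Deng \cite[Theorem 4]{Deng} showed that a path is certain to escape from an arbitrary triangle exactly when a weighted sum of three values of its support function is large enough at every heading, and used this for a numerical study. The isosceles form of this criterion appears in \cite{TD}.

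As for the expected time, much less is known. Gluss \cite{Gluss} gave an early treatment. For the infinite strip, Zalgaller \cite{Zal} proposed a heuristic path, and Finch and Shonder \cite{FS} studied paths with two or three segments. In 2026, Treeby and Wang \cite{TW} proved that the straight path is optimal for Euclidean balls. To our knowledge, these are the only bounded forests solved so far. Their proof compares escape probabilities at each time by means of the Kneser--Poulsen theorems of Bezdek and Connelly \cite{BC}, which are specific to balls. On numerical evidence, they conjectured that the straight path is optimal for every regular polygon, naming the equilateral triangle and the square \cite[Conjecture 5.1]{TW}.

This paper settles that conjecture. Our starting point is that the deficit in Deng's inequality determines the exact probability of still being inside the triangle. We prove the following.
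\begin{enumerate}
\item For every triangle, the straight path is optimal for a deadline if and only if an explicit inequality holds (Theorem \ref{thm:criterion}). It never minimizes the expected time (Theorem \ref{thm:never}).
\item The straight path is optimal for all deadlines at once, and is the unique minimizer of the expected time, in three classes of planar convex forests: those between two concentric discs with ratio of radii at most $1.06$ (Theorem \ref{thm:round}), those of constant width (Theorem \ref{thm:width}), and the regular $n$-gons with $n\ge4$ (Theorem \ref{thm:regular}).
\end{enumerate}
Thus one path solves all three versions of the problem for the forests in the second item. The competitors are arbitrary rectifiable paths. We do not determine the path of least expected time for a triangle.

\section{Derivation and proof of formulas}

\subsection{Proof of concept}

A \emph{forest} is a compact convex set $F\subset\mathbb R^2$ with area $|F|>0$. We denote its diameter by $D$. A \emph{path} is a curve $\gamma:[0,\infty)\to\mathbb R^2$, parametrized by arc length, with $\gamma(0)=0$. Let $R_t$ be the rotation through $t$, and let $u_t=(\cos t,\sin t)$. For independent uniform $x\in F$ and $t\in[0,2\pi)$, the escape time is
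\[
\tau_\gamma=\inf\{s\ge0:\ x+R_t\gamma(s)\notin\inte F\}.
\]
We write $\tau_0$ for the escape time of the straight path.

The straight path is \emph{optimal at time $s$} if $\Prob(\tau_\gamma>s)\ge\Prob(\tau_0>s)$ for every path $\gamma$. This is automatic for $s\ge D$. The straight path is \emph{universally optimal} if it is optimal at every time, and if moreover $\E\tau_\gamma>\E\tau_0$ unless $\gamma$ is straight on $[0,D]$. In that case it also minimizes every quantile and every positive moment of the escape time.

We keep the curve fixed and measure the placements in which it fits. For a nonempty compact set $K$, put
\[
F\ominus K=\{x:x+K\subset F\},\qquad m(K)=\int_0^{2\pi}|F\ominus R_tK|\,dt .
\]
This is the kinematic measure of the copies of $K$ inside $F$ \cite{San}. It depends only on $\conv K$, is invariant under translations and rotations of $K$, and does not increase when $K$ grows. The set $F\ominus K$ is convex, and its interior is $\{x:x+K\subset\inte F\}$. Therefore, as in \cite{TW} for the disc,
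\begin{equation}\label{eq:tail}
\Prob(\tau_\gamma>s)=\frac{m(\gamma[0,s])}{2\pi|F|},\qquad
\E\tau_\gamma=\frac1{2\pi|F|}\int_0^\infty m(\gamma[0,s])\,ds .
\end{equation}
Let $I_s=[-s/2,s/2]\times\{0\}$. Optimality at time $s$ means that $I_s$ minimizes $m$ among curves of length $s$.

We use the support function $h_K(\theta)=\max_{x\in K}x\cdot u_\theta$, the width $w_K(\theta)=h_K(\theta)+h_K(\theta+\pi)$, and the notation $a_+=\max(a,0)$. Standard facts on convex sets and on the mixed area $V$ can be found in \cite{BF}.

For a triangle, $m$ is a convex function of $h_K$, and this turns a local test into a global one. For rounder forests we use two other arguments. At short times, a curve lies in a Minkowski average of segments, and area is concave along the corresponding average of sets of starting points. At long times, the Gerriets--Poole rhombus fits wherever its diagonal does.

\subsection{Derivation of formula for triangle}

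Let $F$ be a triangle with area $A$, side lengths $L_j$ and outer normals $u_{\phi_j}$, $j=1,2,3$. Define
\[
\Phi_K(t)=\frac1{2A}\sum_jL_j\,h_K(\phi_j-t),\qquad
S_K(\theta)=\sum_jL_j\bigl(1-\Phi_K(\phi_j-\theta)\bigr)_+ .
\]
Deng's criterion for certain escape is $\Phi_K\ge1$ \cite[Theorem 4]{Deng}. The identity behind it gives the following quantitative version.

\begin{lemma}[Support function formula]\label{lem:formula}
For all nonempty compact sets $K,K'$,
\begin{gather}
m(K)=A\int_0^{2\pi}\bigl(1-\Phi_K(t)\bigr)_+^2\,dt,\label{eq:formula}\\
m(K')\ge m(K)-\int_0^{2\pi}(h_{K'}-h_K)\,S_K\,d\theta.\label{eq:convex}
\end{gather}
\end{lemma}

\begin{proof}
The signed distances $d_j(x)$ to the sides satisfy $\sum_jL_jd_j(x)=2A$. The set $F\ominus R_tK$ is given by the inequalities $d_j(x)\ge h_K(\phi_j-t)$. It is therefore empty if $\Phi_K(t)>1$, and otherwise homothetic to $F$ with ratio $1-\Phi_K(t)$. This proves Eq \eqref{eq:formula}. By convexity,
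\[
(1-\Phi_{K'})_+^2\ge(1-\Phi_K)_+^2-2(1-\Phi_K)_+(\Phi_{K'}-\Phi_K).
\]
Integrating, and substituting $\theta=\phi_j-t$ in the $j$th term, gives Eq \eqref{eq:convex}.
\end{proof}

Let $v_j=L_ju_{\phi_j-\pi/2}$ be the side vectors, and put
\[
N(v)=\frac1{4A}\sum_j|\det(v_j,v)| .
\]
This norm equals $1$ at the six vectors $\pm v_j$ and is linear on the sectors between them. Its unit ball is thus the hexagon with vertices $\pm v_j$. In particular, $N(v)\ge|v|/D$. Since $h_{I_s}(\theta)=\frac s2|\cos\theta|$, we have
\begin{equation}\label{eq:S}
\Phi_{I_s}(t)=sN(u_t),\qquad S_{I_s}(\theta)=\sum_j\bigl(L_j-sN(R_{\pi/2-\theta}v_j)\bigr)_+ .
\end{equation}
The two functions in our criterion are
\begin{equation}\label{eq:sigmaomega}
\sigma(s)=\sum_j(L_j-s)_+,\qquad
\omega(s)=2A\int_0^{2\pi}N(u_t)\bigl(1-sN(u_t)\bigr)_+\,dt .
\end{equation}
The substitution $\theta=\phi_j-t$ shows that
\begin{equation}\label{eq:omega}
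\omega(s)=\frac12\int_0^{2\pi}|\cos\theta|\,S_{I_s}(\theta)\,d\theta .
\end{equation}

\begin{lemma}[Maximum of the weight]\label{lem:weight}
For all $\theta$, we have $S_{I_s}(\theta)\le S_{I_s}(\pm\pi/2)=\sigma(s)$.
\end{lemma}

\begin{proof}
The equality follows from Eq \eqref{eq:S}. For the inequality, put $N_j=N(R_{\pi/2-\theta}v_j)$. The bound $|\det(v,v')|\le2A\,N(v)N(v')$ holds at the vertices of the hexagon, and hence everywhere by bilinearity. Rotations preserve determinants, so $N_jN_k\ge1$ for $j\ne k$. Thus $N_j+N_k\ge2$ and $N_1+N_2+N_3\ge3$.

Let $J$ index the positive terms in Eq \eqref{eq:S}. If $|J|\ge2$, their sum is at most $\sum_{j\in J}(L_j-s)\le\sigma(s)$. If $J=\{j\}$, the sum is at most $L_j(1-s/D)\le D-s\le\sigma(s)$.
\end{proof}

\subsection{Proof of optimality criterion for triangle}

\begin{theorem}[Exact criterion for arbitrary triangle]\label{thm:criterion}
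In a triangular forest, the straight path is optimal at time $s$ if and only if $\sigma(s)\le\omega(s)$.
\end{theorem}

\begin{proof}
Both functions vanish for $s\ge D$, so only $s<D$ is at issue. Let $K$ be a curve of length $s$ whose endpoints are at distance $\ell$. Move it so that its endpoints are those of $I_\ell$, and put $\delta=h_K-h_{I_\ell}\ge0$. The perimeter of the convex hull of a closed curve is at most the length of the curve. Closing $K$ by its chord and using Cauchy's perimeter formula, we get
\begin{equation}\label{eq:delta}
\int_0^{2\pi}\delta\,d\theta\le s-\ell,\qquad h_K-h_{I_s}=\delta-\frac{s-\ell}2|\cos\theta| .
\end{equation}
Apply Eq \eqref{eq:convex} at $I_s$. By Eq \eqref{eq:omega} and Lemma \ref{lem:weight},
\[
m(K)-m(I_s)\ge(s-\ell)\bigl(\omega(s)-\sigma(s)\bigr).
\]
This proves sufficiency.

Conversely, let $K$ consist of two segments of total length $s\le2D$, with turning angle $\varepsilon\in(0,1)$. Its hull is a triangle, so $\int\delta=s-\ell>0$. The function $\delta$ vanishes outside the normal cone of the corner, which lies within $\varepsilon$ of $\pi/2$ or of $-\pi/2$. There $S_{I_s}=\sigma(s)+O(\varepsilon)$, because $S_{I_s}$ is Lipschitz. Also $|h_K-h_{I_s}|\le s\varepsilon$, so $S_K=S_{I_s}+O(\varepsilon)$ uniformly. Applying Eq \eqref{eq:convex} at $K$ instead, we obtain
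\begin{equation}\label{eq:corner}
m(K)-m(I_s)\le\int_0^{2\pi}\Bigl(\frac{s-\ell}2|\cos\theta|-\delta\Bigr)S_K\,d\theta
\le(s-\ell)\bigl(\omega(s)-\sigma(s)+M\varepsilon\bigr),
\end{equation}
where $M$ depends only on $F$. If $\omega(s)<\sigma(s)$, this is negative for small $\varepsilon$.
\end{proof}

\begin{theorem}[One corner beats the straight path]\label{thm:never}
For every triangular forest, there is a path $\gamma$, consisting of a segment followed by a ray, with $\E\tau_\gamma<\E\tau_0$.
\end{theorem}

\begin{proof}
We have $1-sN(u_t)\le(D-s)/D$. As $s\uparrow D$, the set where the left side is positive decreases to the finite set where $N(u_t)=1/D$. Hence $\omega(s)=o(D-s)$, while $\sigma(s)\ge D-s$. Choose $a\in(0,D)$ such that $\omega<\sigma$ on $(a,D)$.

Let $\gamma$ be straight except for a turn through $\varepsilon\in(0,1)$ at time $a$. For $s\ge a$, the distance $\ell=|\gamma(s)|$ satisfies $\ell^2=s^2-2a(s-a)(1-\cos\varepsilon)$. Thus
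\[
s-\ell=\frac{a(s-a)}{2s}\,\varepsilon^2+O(\varepsilon^4)\qquad(a\le s\le2D).
\]
Since $|\gamma(2D)|>D$, both paths have escaped by time $2D$. By Eqs \eqref{eq:tail} and \eqref{eq:corner},
\[
2\pi A\,(\E\tau_\gamma-\E\tau_0)\le\varepsilon^2\int_a^D\frac{a(s-a)}{2s}\bigl(\omega(s)-\sigma(s)\bigr)\,ds+O(\varepsilon^3).
\]
The integral is negative, so any sufficiently small $\varepsilon$ works.
\end{proof}

Informally, a hiker who has walked almost a full diameter must be running alongside a longest side, and a slight turn may take her across it.

\begin{corollary}[Equilateral triangle]\label{cor:equilateral}
In the equilateral triangle of side $1$, the straight path is optimal at time $s$ if and only if $s\le3\sqrt3/(2\pi)=0.8269\ldots$ or $s\ge1$.
\end{corollary}

\begin{proof}
Measure $t$ from an altitude. Then $N(u_t)=\frac2{\sqrt3}\cos t$ for $|t|\le\pi/6$, and this function has period $\pi/3$. For $s\le\sqrt3/2$, Eq \eqref{eq:sigmaomega} gives
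\[
\omega(s)=6-\Bigl(3+\frac{2\pi}{\sqrt3}\Bigr)s,\qquad \omega(s)-\sigma(s)=3-\frac{2\pi}{\sqrt3}\,s .
\]
On $[\sqrt3/2,1]$, the function $\omega-\sigma$ is convex, negative at the left end, and zero at the right end. Hence it is negative on $[\sqrt3/2,1)$.
\end{proof}

\subsection{Extension to convex forests}

Now let $F$ be any forest. Put
\[
C_s(t)=F\ominus R_tI_s=\bigl(F-\tfrac s2u_t\bigr)\cap\bigl(F+\tfrac s2u_t\bigr).
\]
This is the set of midpoints of the segments in $F$ with length $s$ and direction $t$.

\begin{lemma}[Minkowski averaging]\label{lem:average}
Suppose that $C_s(t)\neq\emptyset$ for all $t$, and that for every $\theta$,
\begin{equation}\label{eq:kernel}
\int_0^{2\pi}V\bigl(C_s(t),C_s(t+\theta)\bigr)\,dt\ge\int_0^{2\pi}|C_s(t)|\,dt .
\end{equation}
Then the straight path is optimal at time $s$.
\end{lemma}

\begin{proof}
First let $K$ be a polygonal chain with edge vectors $p_is\,u_{\theta_i}$, where $p_i\ge0$ and $\sum p_i=1$. Then $K$ lies in a translate of the Minkowski sum $Z=\sum p_iR_{\theta_i}I_s$. By convexity of $F$, we have $\sum p_iC_s(t+\theta_i)+R_tZ\subset F$. Hence
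\[
|F\ominus R_tK|\ge\Bigl|\sum_ip_iC_s(t+\theta_i)\Bigr|=\sum_{i,j}p_ip_j\,V\bigl(C_s(t+\theta_i),C_s(t+\theta_j)\bigr).
\]
Integration and Eq \eqref{eq:kernel} give $m(K)\ge m(I_s)$. The same bound holds for shorter chains, since they can be prolonged.

For a general curve $K$ of length $s$, take inscribed chains $K_k$ on nested partitions with dense union. The sets $F\ominus R_tK_k$ decrease to $F\ominus R_tK$, so $m(K_k)\to m(K)$.
\end{proof}

The \emph{rhombus on} a segment of length $s$ is the rhombus with that segment as one diagonal and with other diagonal of length $s/\sqrt3$. We use the theorem of Gerriets and Poole \cite{GP}: \emph{this closed rhombus contains a congruent copy of every arc of length $s$.} As the rhombus has a mirror symmetry, a rotation and a translation suffice.

Consider the following two conditions on $F$.
\begin{itemize}
\item[$(A_s)$] For every $t$, the set $C_s(t)$ is nonempty, and $w_{C_s(t)}\ge w_F-s$ in all directions.
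\item[$(B_s)$] For every segment of length $s$ in $F$, both obtuse vertices of the rhombus on it lie in $\inte F$.
\end{itemize}

\begin{theorem}[Sufficient conditions for optimality]\label{thm:sufficient}
If $(A_s)$ or $(B_s)$ holds, then the straight path is optimal at time $s$.

If the straight path is optimal at every time, and the rhombus on some diameter of $F$ has both obtuse vertices in $\inte F$, then the straight path is universally optimal.
\end{theorem}

\begin{proof}
Assume $(A_s)$, and let $C=C_s(t)$ and $C'=C_s(t')$. Since $C+R_tI_s\subset F$, we have
\[
w_C(t)\le w_F(t)-s\le w_{C'}(t).
\]
In direction $t'$ the opposite inequality holds. Hence $C$ and $C'$ have equal width in some direction. We now use Bonnesen's classical argument (see \cite{BF}). Translate the two sets so that they project onto the same interval. Over each point of it, the section of $\frac12(C+C')$ contains the average of the sections of $C$ and $C'$. So $|\frac12(C+C')|\ge\frac12(|C|+|C'|)$, that is,
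\[
2V(C,C')\ge|C|+|C'| .
\]
Integration gives Eq \eqref{eq:kernel}, and Lemma \ref{lem:average} applies.

Assume $(B_s)$, and let $Q$ be the rhombus on $I_s$. A motion takes $Q$ into $F$ exactly when it takes $I_s$ into $F$. For every curve $K$ of length $s$, the Gerriets--Poole theorem therefore gives $m(K)\ge m(Q)=m(I_s)$.

For the last statement, let $EE'$ be the given diameter. Its rhombus lies in $\inte F$ except for $E$ and $E'$. Suppose that $\gamma$ is not straight on $[0,D]$, and place $K=\gamma[0,D]$ in this rhombus. It cannot contain both $E$ and $E'$, so say $E'\notin K$. Translate it slightly in the direction from $E$ to $E'$. The triangle spanned by $E$ and the two obtuse vertices moves into $\inte F$, because its vertices do. The part of $K$ in the other half of the rhombus is a compact subset of $\inte F$, so it stays there. Thus $K$ fits in $\inte F$, and so does $\gamma[0,s]$ for $s$ slightly larger than $D$. For these $s$ we have $\Prob(\tau_\gamma>s)>0=\Prob(\tau_0>s)$. By Eq \eqref{eq:tail}, $\E\tau_\gamma>\E\tau_0$.
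\end{proof}

The next lemma verifies $(A_s)$ by means of inscribed right angles.

\begin{lemma}[Right angle test]\label{lem:right}
Suppose that for each extreme point $X$ of $F$, with angles measured from a suitable axis, there are $\beta\in[45\dg,90\dg]$ and an even continuous function $\rho\ge0$ on $[-\beta,\beta]$ such that $X+\rho(\psi)u_\psi\in F$ for all $|\psi|\le\beta$, and
\begin{align}
\rho(\psi)&\ge s_0&&(0\le\psi\le90\dg-\beta),\label{eq:leg}\\
\rho(\psi)^2+\rho(90\dg-\psi)^2&\ge s_0^2&&(90\dg-\beta\le\psi\le45\dg).\label{eq:hyp}
\end{align}
Then $(A_s)$ holds for all $0<s\le s_0$.
\end{lemma}

\begin{proof}
Write $X_\psi=X+\rho(\psi)u_\psi$. Move a pair $(P,Q)$ of points of $F$ continuously in three stages.
\begin{enumerate}
\item Take $(X_\psi,X)$, with $\psi$ going from $0$ to $90\dg-\beta$.
\item Keep $P$ fixed, and slide $Q$ from $X$ to $X_{-\beta}$.
\item Take $(X_\psi,X_{\psi-90\dg})$, with $\psi$ going from $90\dg-\beta$ to $45\dg$.
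\end{enumerate}
Throughout, $|PQ|\ge s_0$ and $X$ lies on the circle with diameter $PQ$. The segment starts parallel to the axis and ends perpendicular to it. Together with their mirror images, these segments therefore take every direction $t$. Shrink the one with direction $t$ towards $X$ until it has length $s$. Its midpoint is then a point of $C_s(t)$ at distance $s/2$ from $X$.

By convexity, all of $F$ lies within $s/2$ of $C_s(t)$. Hence $w_F\le w_{C_s(t)}+s$.
\end{proof}

\begin{corollary}[Forest between two discs]\label{cor:discs}
If $F$ lies between the discs of radii $r>1/\sqrt2$ and $1$ about the origin, then $(A_s)$ holds for $s\le r+\sqrt{2r^2-1}$.
\end{corollary}

\begin{proof}
Let $X$ be an extreme point, and put $d=|X|\in[r,1]$ and $k=\sqrt{2r^2-d^2}\in(0,r]$. Take the axis from $X$ to the origin, and let
\[
\sin\beta=r/d,\qquad\rho(\psi)=d\cos\psi+\sqrt{r^2-d^2\sin^2\psi}.
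\]
The points $X+\rho(\psi)u_\psi$ lie on the inner circle. The function $\rho$ decreases on $[0,\beta]$, and $\rho(90\dg-\beta)=r+k$. So Eq \eqref{eq:leg} holds with $s_0=r+k$.

For Eq \eqref{eq:hyp}, put $x=d\cos\psi$, $y=d\sin\psi$, $a=\sqrt{r^2-y^2}$ and $b=\sqrt{r^2-x^2}$. Then $a^2+b^2=k^2$, and
\[
x^2-\frac{r^2a^2}{k^2}=(r^2-k^2)\Bigl(1-\frac{a^2}{k^2}\Bigr)\ge0 .
\]
Thus $x\ge ra/k$, and likewise $y\ge rb/k$. It follows that
\[
\rho(\psi)^2+\rho(90\dg-\psi)^2=(x+a)^2+(y+b)^2\ge(r+k)^2 .
\]
Finally, $k\ge\sqrt{2r^2-1}$.
\end{proof}

\section{Results for round forests and regular polygons}

\subsection{Nearly circular forests and forests of constant width}

\begin{theorem}[Nearly circular forests]\label{thm:round}
If a convex forest contains a disc and lies in the concentric disc with $1.06$ times its radius, then the straight path is universally optimal.
\end{theorem}

\begin{proof}
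Scale the outer radius to $1$, so that the inner radius is $r>0.943$. Corollary \ref{cor:discs} gives $(A_s)$ for $s\le1.82$.

The midpoint of a segment of length $s$ in $F$ has norm at most $\sqrt{1-s^2/4}$. So the obtuse vertices of its rhombus have norm at most
\[
\sqrt{1-s^2/4}+\frac s{2\sqrt3}.
\]
This expression decreases on $[1,2]$ and is less than $0.941$ at $s=1.82$. Hence $(B_s)$ holds for $s\ge1.82$, which includes $s=D$. Apply Theorem \ref{thm:sufficient}.
\end{proof}

\begin{theorem}[Constant width]\label{thm:width}
In every convex forest of constant width, the straight path is universally optimal.
\end{theorem}

\begin{proof}
Let the width be $1$. We use three standard facts \cite{BF}: $D=1$; the body $F$ is strictly convex; and if $u$ is an outer unit normal at $Y\in\partial F$, then $Y-u\in F$.

We prove $(A_s)$ for $0<s<1$. The set $C_s(t)$ is a translate of $C=F\cap(F-v)$, where $v=su_t$. It has interior points, since $F$ has a unit chord parallel to $v$. Its minimal width $w$ satisfies $0<w\le 1-s$, and we must show that $w\ge1-s$. The minimal width is attained on a double normal. That is, there are $Y_1,Y_2\in C$ with $Y_2-Y_1=wu$, where $-u$ and $u$ are outer unit normals of $C$ at $Y_1$ and $Y_2$.

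Suppose first that one of these points, say $Y_1$, is interior to one of the bodies $F$ and $F-v$. Call that body $G'$ and the other one $G$. Then $-u$ is an outer normal of $G$ at $Y_1$, so $Y_1+u\in G$. Strict convexity gives $Y_2\in\inte G$. Hence $u$ is an outer normal of $G'$ at $Y_2$. Since $G'=G\pm v$,
\[
w=\max_{x\in G'}u\cdot x-\min_{x\in G}u\cdot x=1\pm u\cdot v\ge1-s .
\]

Otherwise, $Y_1$, $Y_2$, $Y_1+v$ and $Y_2+v$ all lie on $\partial F$. By strict convexity, they are the vertices of a nondegenerate parallelogram $Z$. Assume that $w+s<1$. Take unit chords $J,J'$ of $F$ parallel to $u,v$, and a point $z\in\inte F$. Then $wJ+sJ'+(1-w-s)z$ is a translate of $Z$ in $\inte F$. By convexity, there are translates of $Z$ in $\inte F$ arbitrarily close to $Z$. But every sufficiently close translate of a parallelogram contains one of its original vertices, a contradiction.

It remains to find a suitable diameter. Let $O$ and $R$ be the circumcentre and circumradius. By Jung's theorem, $\frac12\le R\le1/\sqrt3$. By constant width, $F$ contains the disc about $O$ of radius $1-R>0.42$. A point of $F$ on the circumcircle is the end of a diameter of $F$ through $O$. The obtuse vertices of its rhombus are at distance $\sqrt{(R-\frac12)^2+\frac1{12}}<0.3$ from $O$. So Theorem \ref{thm:sufficient} applies.
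\end{proof}

\subsection{Regular polygons}

\begin{theorem}[Regular polygons]\label{thm:regular}
The straight path minimizes the expected escape time from the regular $n$-gon if and only if $n\ge4$. For every $n\ge4$, it is universally optimal.
\end{theorem}

\begin{proof}
The case $n=3$ is Theorem \ref{thm:never}. For $n\ge10$, we have $1/\cos(\pi/n)<1.06$, so Theorem \ref{thm:round} applies. For $4\le n\le 9$, we establish Table \ref{tab:ranges} in Steps 1 and 2, and treat the remaining times in Step 3. The diameter condition of Theorem \ref{thm:sufficient} is clear for the square, and follows from $(B_D)$ in the other cases. Put
\begin{equation}\label{eq:s12}
s_1=\frac{\sin72\dg}{\cos36\dg}=1.1755\ldots,\qquad s_2=\frac{\sin72\dg}{\cos48\dg}=1.4213\ldots
\end{equation}

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$n$ & Normalization & $(A_s)$ holds for & $(B_s)$ holds for & Remaining times\\ \hline
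4 & side 1 & $s\le1$ & not used & $1<s<\sqrt2$\\
5 & side 1 & $s\le s_1$ & $s>s_2$ & $s_1<s\le s_2$\\
6 & circumradius 1 & $s\le2r$ & $s>2r$ & none\\
7 & circumradius 1 & $s\le1.69$ & $s>1.67$ & none\\
8 & circumradius 1 & $s\le2r$ & $s>2r$ & none\\
9 & circumradius 1 & $s\le1.81$ & $s>1.78$ & none\\ \hline
\end{tabular}
\caption{Ranges of the two conditions, where $r$ is the inradius}\label{tab:ranges}
\end{table}

\emph{Step 1: condition $(A_s)$.} For $n=7$ and $n=9$, use Corollary \ref{cor:discs} with $r=\cos(\pi/n)$. For the other $n$, apply Lemma \ref{lem:right} at a vertex $X$. Take the axis through the centre, let $\beta=90\dg-180\dg/n$, and let $\rho(\psi)$ be the length of the chord from $X$ in direction $\psi$.

For even $n$, each chord in Eq \eqref{eq:leg} joins two opposite sides, so its length is at least $2r$. For $n=4$, this also gives Eq \eqref{eq:hyp}. For $n=6$, we have $\rho(\psi)=r/\sin\psi$ on $[30\dg,60\dg]$, so the left side of Eq \eqref{eq:hyp} is $4r^2/\sin^22\psi\ge4r^2$. For $n=8$ and $22.5\dg\le\psi\le45\dg$, the chords in directions $\psi$ and $\psi-90\dg$ end on opposite sides. Their far ends are thus at least $2r$ apart, which is Eq \eqref{eq:hyp}.

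For $n=5$, we have $\rho\ge\rho(0)>1.5$ on $[0,18\dg]$, and $\rho(\psi)=\sin72\dg/\cos(72\dg-\psi)\ge1$ on $[18\dg,54\dg]$. So Eq \eqref{eq:leg} holds with $s_0=s_1$, and the left side of Eq \eqref{eq:hyp} is at least $2>s_1^2$.

\emph{Step 2: condition $(B_s)$ for $5\le n\le9$.} Take the vertices to be $V_k=u_{(2k+1)\pi/n}$, so that $r=\cos(\pi/n)$. Suppose that $P,Q\in F$ and that an obtuse vertex of the rhombus on $PQ$ is not in $\inte F$. We bound $|PQ|$.

By symmetry, we may assume that this vertex is $\frac12(P+Q)+\frac1{2\sqrt3}R_{-\pi/2}(Q-P)$ and that its first coordinate is at least $r$. Put $f(x)=x\cdot u_{\pi/6}$, and let $\bar P$ be the reflection of $P$ in the horizontal axis. The condition becomes
\begin{equation}\label{eq:bad}
f(\bar P)+f(Q)\ge\sqrt3\,r .
\end{equation}
The pairs in $F\times F$ satisfying Eq \eqref{eq:bad} form a polytope. The convex function $|PQ|$ attains its maximum at a vertex of this polytope, and such a vertex lies on an edge of $F\times F$. So we may assume that $P$ or $Q$ is a vertex of $F$. By the symmetry $(P,Q)\mapsto(\bar Q,\bar P)$, we may take $\bar P=V_k$, that is, $P=V_{-k-1}$.

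Write $f_k=f(V_k)=\cos\bigl((2k+1)\pi/n-\pi/6\bigr)$. For $5\le n\le9$, the function $f$ has its unique maximum on $F$ at $V_0$. Also $f_0+f_{-1}=\sqrt3\,r$. So Eq \eqref{eq:bad} forces $f_k\ge f_{-1}$. This leaves $k=-1$, $k=0$, and, if $n\ge6$, also $k=1$. For $k=-1$ it forces $Q=V_0=P$.

For $n=5$ and $k=0$, the point $Q$ lies in a triangle with side $V_{-1}V_0$, angle $30\dg$ at $P=V_{-1}$, and angle $108\dg$ at $V_0$. Hence $|PQ|$ is at most $\sin108\dg/\sin42\dg=s_2$ times the side length.

For $n\ge6$, write $V_{j+\lambda}=(1-\lambda)V_j+\lambda V_{j+1}$ for $0\le\lambda\le1$. For $k=0,1$, let $x_k$ be the least $x\ge0$ with $f(V_x)=f_0+f_{-1}-f_k$. Then $Q$ lies in the convex hull of the boundary arc $\{V_x:-1\le x\le x_k\}$. The distance $d(x)=|V_x-V_0|$ increases on $[0,\lfloor n/2\rfloor]$. It is given by $d(j)=2\sin(j\pi/n)$ and
\[
d(j+\lambda)^2=(1-\lambda)d(j)^2+\lambda\,d(j+1)^2-\lambda(1-\lambda)d(1)^2 .
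\]
Linear interpolation of the values $f_k$ bounds $x_k$, and then $|PQ|\le d(x_k+k+1)$:
\[
\begin{array}{c|cccc|cc|l}
n&f_{-1}&f_0&f_1&f_2&x_0&x_1&\text{bound on }|PQ|\\ \hline
6&0.5&1&0.5&-0.5&1&0&d(2)=2r\\
7&0.5633&0.9972&0.6802&-0.1490&<1.15&<0.38&d(2.38)<1.67\\
8&0.6088&0.9914&0.7934&0.1305&<2&<1&d(3)=2r\\
9&0.6428&0.9848&0.8660&0.3420&<2&<1.25&d(3.25)<1.78
\end{array}
\]
Here the $f_k$ are rounded to four decimals. This completes Table \ref{tab:ranges}.

\emph{Step 3: the remaining times.} The pentagon is treated in Lemma \ref{lem:pentagon} of the appendix. For the unit square,
\begin{equation}\label{eq:square}
m(K)=\int_0^{2\pi}\bigl(1-w_K(t)\bigr)_+\bigl(1-w_K(t+\tfrac\pi2)\bigr)_+\,dt .
\end{equation}
Let $K$ be a curve of length $s\ge1$. Each width is at most the total variation of the corresponding coordinate, so $w_K(t)^2+w_K(t+\frac\pi2)^2\le s^2$. By the intermediate value theorem, we can rotate $K$ so that $w_K(\frac\pi4)=w_K(\frac{3\pi}4)$. This common width is at most $s/\sqrt2$. Hence a translate of $K$ lies in the square whose diagonals have length $s$ and lie on the axes.

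Fix $t$, and let $a\le b$ be the numbers $s|\cos t|$ and $s|\sin t|$. The integrand of Eq \eqref{eq:square} for $I_s$ is $(1-a)_+(1-b)_+$. We claim that the integrand for $K$ is at least as large. We may assume that $b<1$. The pair $(x,y)=(w_K(t),w_K(t+\frac\pi2))$ satisfies
\[
0\le x,y\le b,\qquad x^2+y^2\le s^2 .
\]
On this region, $(1-x)(1-y)$ decreases in each variable. So its minimum is attained on the circular arc from $(a,b)$ to $(b,a)$. On that arc,
\[
2(1-x)(1-y)=(x+y-1)^2+1-s^2,\qquad x+y\ge a+b\ge s\ge1 .
\]
The minimum is therefore $(1-a)(1-b)$, and $m(K)\ge m(I_s)$.
\end{proof}

\begin{corollary}[Square forest]
The least expected escape time from the unit square is
\[
\frac2\pi\Bigl(\log(1+\sqrt2)-\frac{\sqrt2-1}3\Bigr)\approx0.4732 .
\]
\end{corollary}

\begin{proof}
By Theorem \ref{thm:regular} and Eqs \eqref{eq:tail} and \eqref{eq:square}, it equals
\[
\frac4\pi\int_0^{\pi/4}\!\int_0^{1/\cos t}(1-s\cos t)(1-s\sin t)\,ds\,dt
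=\frac2\pi\int_0^{\pi/4}\Bigl(\frac1{\cos t}-\frac{\sin t}{3\cos^2t}\Bigr)dt .\qedhere
\]
\end{proof}

Finding the path of least expected escape time from a triangle remains open, even in the equilateral case. So does finding the best path for the deadlines with $\sigma(s)>\omega(s)$. Eq \eqref{eq:formula} turns both into explicit variational problems.

\section{Appendix: intermediate times for the pentagon}

\begin{lemma}[Pentagon]\label{lem:pentagon}
In the regular pentagon of side $1$, the straight path is optimal at every time $s\in[s_1,s_2]$, with $s_1,s_2$ as in Eq \eqref{eq:s12}.
\end{lemma}

\begin{proof}
We verify the hypotheses of Lemma \ref{lem:average}. Let the outer normals have angles $\phi_j=36\dg+72\dg j$, for $j=0,\dots,4$. Put $g=2\cos36\dg=(1+\sqrt5)/2$.

\emph{The sets $C_s(t)$.} By the symmetries of $F$ and the identity $C_s(t+\pi)=C_s(t)$, it suffices to describe them for $0\le t\le18\dg$. Up to translation, $C_s(t)=F\cap(F-su_t)$. This set is obtained by moving the sides with normals $\pm36\dg$ inward by $s\cos(36\dg\mp t)$. These two sides and the side with normal $180\dg$ bound an isosceles triangle with legs $b$ and base $gb$, where
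\[
b=g^2-\frac{s\cos t}{\sin36\dg}>0 .
\]
From its base corners, the sides with normals $\pm108\dg$ cut off copies of the triangle with sides $1,g,g$, scaled by $(1-s\cos(36\dg\mp t)/\sin72\dg)_+$. The first factor is zero because $s\ge s_1$. The second is
\[
c=\Bigl(1-\frac{s\cos(36\dg+t)}{\sin72\dg}\Bigr)_+ .
\]
It is positive exactly when $t>t_1$, where $t_1\in[0,12\dg]$ is defined by $s\cos(36\dg+t_1)=\sin72\dg$. In that case,
\[
b-gc=1-\frac{s\sin(18\dg+t)}{\cos18\dg}\ge1-\frac sg>0 .
\]
Thus $C_s(t)$ is nonempty, and its sides with normals $\phi_0,\dots,\phi_4$ have lengths
\begin{equation}\label{eq:sides}
b,\qquad0,\qquad g(b-c),\qquad c,\qquad b-gc .
\end{equation}

\emph{The area form.} Consider any convex polygon whose outer normals are among the $\phi_j$, with support values $h_j$ and side lengths $l_j\ge0$. Its area is $\frac12\sum h_jl_j$, and
\[
l_j\sin72\dg=h_{j-1}+h_{j+1}-2h_j\cos72\dg .
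\]
The map $h\mapsto l$ multiplies the discrete Fourier modes $0$, $\pm1$ and $\pm2$ by $2\tan36\dg$, $0$ and $-\sqrt5/\sin72\dg$, respectively. The area is therefore
\[
\frac{\cot36\dg}4\Bigl(p^2-(\sqrt5-1)|y|^2\Bigr),\qquad
p=\frac1{\sqrt5}\sum_jl_j,\quad y=\frac1{\sqrt5}\sum_jl_je^{2i\phi_j}.
\]
Both $p$ and $y$ are additive under Minkowski sums. So for two such polygons,
\begin{equation}\label{eq:form}
|C_1|+|C_2|-2V(C_1,C_2)=\frac{\cot36\dg}4\Bigl((p_1-p_2)^2-(\sqrt5-1)|y_1-y_2|^2\Bigr).
\end{equation}

Let $p(t)$ and $y(t)$ belong to $C_s(t)$, and put $q(t)=\operatorname{Re}(e^{-2it}y(t))$. The functions $p$ and $q$ are even and have period $36\dg$. On $[0,18\dg]$, Eq \eqref{eq:sides} gives
\[
p=gb-c,\qquad q=b\cos2t-gc\cos(2t+36\dg).
\]
In particular, $p$ is Lipschitz. Write $\langle\cdot\rangle$ for the mean over $t$, and take derivatives in radians. Expand $p$ in the functions $e^{2ikt}$ and use $|\sin k\theta|\le|k\sin\theta|$. For $y$, keep only the mode $e^{2it}$. Parseval's identity gives
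\[
\bigl\langle(p(t+\theta)-p(t))^2\bigr\rangle\le\sin^2\theta\,\langle p'^2\rangle,\qquad
\bigl\langle|y(t+\theta)-y(t)|^2\bigr\rangle\ge4\sin^2\theta\,\langle q\rangle^2 .
\]
By Eq \eqref{eq:form}, the inequality \eqref{eq:kernel} will follow for every $\theta$ once we show
\begin{equation}\label{eq:goal}
\langle p'^2\rangle\le4(\sqrt5-1)\langle q\rangle^2 .
\end{equation}

\emph{Lower bound for $q$.} We claim that $q\ge g-s$. For $t\ge t_1$, put $z=18\dg-t$. The product formulas give $q=g\cos2z-s\cos3z$. This expression increases on $0\le z\le18\dg$, since $3s>2g$ and $\sin3z\ge\sin2z$. Its value at $z=0$ is $g-s$.

For $t\le t_1$, we have $q+s=b\cos2t+s$. For each fixed $t\in[0,12\dg]$, the right side decreases in $s$, so it suffices to bound it at $s=s_2$. There $b<0.26$, and its derivative in $t$ is
\[
\sin t\,\Bigl(\frac{s_2\cos2t}{\sin36\dg}-4b\cos t\Bigr)\ge0 .
\]
Hence $q+s\ge g^2-s_2(1/\sin36\dg-1)$. The subtracted term is less than $1.422\cdot0.702<1$, and $g^2-1=g$. This proves the claim.

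\emph{Upper bound for $p'$.} Differentiation gives
\[
p'=2s\cot36\dg\sin t\quad(t<t_1),\qquad p'=-2s\sin(18\dg-t)\quad(t>t_1).
\]
Write $t_1=x\pi/10$, so that $0\le x\le\frac23$. Since $\cot^236\dg<2$ and $\sin t\le t$,
\[
\langle p'^2\rangle\le\frac{4s^2}3\Bigl(\frac\pi{10}\Bigr)^2\chi(x),\qquad\chi(x)=2x^3+(1-x)^3 .
\]
We have $(\pi/10)/\sqrt{3(\sqrt5-1)}<\frac16$. So Eq \eqref{eq:goal} follows from
\[
s\Bigl(1+\tfrac16\sqrt{\chi(x)}\Bigr)\le g=1.618\ldots
\]
The function $\chi$ is convex, with $\chi(0)=1$, $\chi(\frac12)=\frac38$ and $\chi(\frac23)=\frac{17}{27}<0.64$. If $x\le\frac12$, then $s\le\sin72\dg/\cos45\dg<1.35$ and $\chi\le1$, so the left side is below $1.58$. If $x\ge\frac12$, then $s<1.422$ and $\chi<0.64$, so it is below $1.612$. This proves Eq \eqref{eq:goal}.
\end{proof}

\end{document}
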